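# A One-Step Proof that Policy Gradient Finds Second-Order Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zheng and Pan (2020) bound the number of trajectories that REINFORCE needs to find an $(\epsilon,\sqrt{\chi\epsilon})$-second-order stationary point by $\mathcal O\big(\frac{\epsilon^{-9/2}}{(1-\gamma)\sqrt\chi}\log\frac1\delta\big)$. Their argument follows the iterates through a long escape period near each saddle point. We give a short proof that uses no escape periods. We construct a bounded potential that increases in expectation at every step until the target is reached. It is built from the convex parts of the second-order Taylor expansions of the objective, and its increase follows by completing a square. We obtain the same iteration count, including its numerical constant, both for reaching a second-order stationary point and for the last iterate.

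## 1 Introduction

Policy gradient (Williams, 1992) is stochastic gradient ascent on an expected return $J$, which is usually not concave. The proof that it finds a point with small gradient takes a few lines: $J$ is bounded, and each step taken where the gradient is large increases $J$ in expectation.

A small gradient does not exclude a saddle point, so Zhang et al. (2020) and Yang et al. (2020) studied second-order stationary points (SOSP). Here the short argument fails. At a saddle point the noise gains along directions of positive curvature and loses along directions of negative curvature, and the loss can be larger. The usual remedy is to wait until the unstable component has grown, and to control the deviation from a quadratic model throughout the wait. In Yang et al. (2020), this takes an auxiliary sequence, a Hessian estimator and six lemmas. We ask whether the wait can be avoided.

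**Question 1.** *Is there a bounded function that increases in expectation in a single policy gradient step from every point that is not an approximate SOSP?*

### 1.1 Our Work

We answer Question 1 by constructing a function $W$, depending only on $J$ and its Hessian-Lipschitz constant, such that $J\le W\le\sup J$. For a step of size $\alpha\le 1$ from any point $\theta_k$, it satisfies

$$
\mathbb E[W(\theta_{k+1})\mid\theta_k]-W(\theta_k)\ \ge\ \frac{\alpha^2\iota^2}{2}\max\{\lambda_{\max}(\nabla^2J(\theta_k)),0\}-\mathcal O(\alpha^{7/3}).
$$

Here $\iota^2$ is a lower bound on the second moment of the gradient estimator along a top eigenvector. Thus $W$ detects positive curvature in the way that $J$ detects a large gradient. Adding a small multiple of $J$ to $W$ gives the required potential, and Theorem 1 of Yang et al. (2020) follows. Beyond Taylor's formula and elementary probability, we use only Hoeffding's lemma, and that only for the last iterate.

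### 1.2 Paper Organization

Sections 2 and 3 give the setting. Section 4 states the theorem and derives it from three propositions. Section 5 discusses earlier proofs and the ideas taken from them. The appendices prove the propositions in full, and the new argument is in Appendix C.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\mathbb B(o,r)$ for a closed ball, and $\mathbf 1_A$ for an indicator. We abbreviate

$$H_\theta=\nabla^2J(\theta),\qquad \lambda(\theta)=\lambda_{\max}(H_\theta),\qquad \lambda_+(\theta)=\max\{\lambda(\theta),0\}.$$

## 2 Policy Gradient Methods and Some Standard Assumptions

### 2.1 Reinforcement Learning

Consider a Markov decision process with discount $\gamma\in(0,1)$ and rewards in $[R_{\min},R_{\max}]$, where $R_{\min}>0$. A policy $\pi_\theta$, $\theta\in\mathbb R^p$, generates a trajectory $\tau=\{s_t,a_t,r_{t+1}\}_{t=0}^h$ with return $R(\tau)=\sum_{t=0}^h\gamma^tr_{t+1}$. The objective is $J(\theta)=\mathbb E_{\tau\sim\pi_\theta}[R(\tau)]$. Put $D=R_{\max}/(1-\gamma)$.

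### 2.2 Policy Gradient Methods

REINFORCE draws one fresh trajectory $\tau_k\sim\pi_{\theta_k}$ per step and sets

$$
\theta_{k+1}=\theta_k+\alpha\, g(\tau_k|\theta_k),\qquad g(\tau|\theta)=R(\tau)\sum_{t=0}^h\nabla\log\pi_\theta(a_t|s_t).\tag{1}
$$

We write $g$ for $g(\tau|\theta)$ with $\tau\sim\pi_\theta$. The *drift* of a function $f$ is

$$\Delta f(\theta)=\mathbb E[f(\theta+\alpha g)]-f(\theta).$$

### 2.3 Fisher Information Matrix

As in Yang et al. (2020), the Fisher information is assumed throughout to be uniformly positive definite. That is, for some $\omega>0$ and all $\theta$,

$$
F(\theta)=\sum_{t=0}^h\gamma^t\,\mathbb E\big[\nabla\log\pi_\theta(a_t|s_t)\nabla\log\pi_\theta(a_t|s_t)^\top\big]\succeq\omega I.\tag{2}
$$

### 2.4 Standard Assumptions

**Assumption 1.** The first and second partial derivatives of $\log\pi_\theta(a|s)$ in $\theta$ are bounded in absolute value by $G$ and $L$ respectively, uniformly in $s,a,\theta$.

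**Assumption 2.** There is $\chi>0$ such that $\|H_\theta-H_{\theta'}\|\le\chi\|\theta-\theta'\|$ for all $\theta,\theta'$.

Lemma 1 in Appendix A provides positive constants $\ell,B,\sigma,\iota$ such that, for all $\theta$,

$$
0\le J\le D,\quad \|H_\theta\|\le\ell,\quad \mathbb E[g]=\nabla J(\theta),\quad \|g\|\le B,\quad \mathbb E\|g-\nabla J(\theta)\|^2\le\sigma^2,\tag{3}
$$

and such that the correlated negative curvature (CNC) condition of Daneshmand et al. (2018) holds:

$$
\mathbb E[\langle g,u\rangle^2]\ge\iota^2\quad\text{for a unit eigenvector $u$ of $H_\theta$ with eigenvalue }\lambda(\theta).\tag{4}
$$

Any constants satisfying (3) and (4) may be used below, and the decision process enters the proof in no other way. In particular, the finite horizon serves only to verify (3) and (4). The proof applies equally to an infinite-horizon objective with an estimator that has these properties.

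## 3 Second-Order Stationary Point

**Definition 1** (Nesterov and Polyak, 2006). A point $\theta$ is an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP if $\|\nabla J(\theta)\|\le\epsilon$ and $\lambda(\theta)\le\sqrt{\chi\epsilon}$.

The third assumption of Yang et al. (2020) is a strict saddle property. We need it only for the last iterate.

**Assumption 3.** There are $\zeta,\varrho>0$ such that every $\theta$ satisfies at least one of the following:

1. $\|\nabla J(\theta)\|\ge\epsilon$;
2. $\lambda(\theta)\ge\sqrt{\chi\epsilon}$;
3. $\theta\in\mathbb B(\theta_\star,\varrho)$ for a local maximum $\theta_\star$, and $J$ is $\zeta$-strongly concave on this ball.

Decreasing $\zeta$ if necessary, we take $\zeta\le\ell$. The next example satisfies all the assumptions. It also shows that a guarantee for the last iterate requires a step-size that depends on the confidence level.

**Example 1.** Take one state, $h=0$, and actions $j=0,1,2$ with rewards $2,1,1$. Let

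$$\pi_\theta(j)=\tfrac13+\tfrac16\cos(\theta+2\pi j/3),\qquad\text{so that}\qquad J(\theta)=\tfrac43+\tfrac16\cos\theta.$$

For small $\epsilon$, the assumptions hold with $\chi=\frac16$, $\varrho=1$ and $\zeta=\omega=\frac1{12}$.

We have $|g|\le2$. At every $\theta$, each of the events $g\ge\frac16$ and $g\le-\frac16$ has probability at least $\frac16$. Fix $\alpha\le\frac12$ and $n=\lceil10/\alpha\rceil$. For any $K\ge n$, with probability at least $6^{-n}$ the last $n$ steps all head toward the nearest point of $\frac\pi2+\pi\mathbb Z$. Then $\theta_K$ lies within $2\alpha\le1$ of such a point, so $|J'(\theta_K)|>\frac1{12}>\epsilon$. Thus, for fixed $\alpha$, the failure probability of $\theta_K$ does not tend to zero as $K$ grows.

## 4 Main Result and Technique Overview

The theorem of Yang et al. (2020) is stated for a sufficiently small step-size. To make this explicit, put

$$\beta=\iota^2\sqrt{\chi\epsilon},\qquad \eta(\alpha)=40B^2(\alpha\chi^2B^2)^{1/3}+10\alpha\chi B^3.$$

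Call $\alpha>0$ *admissible at level* $\epsilon_0$ if

$$
\alpha\le\min\Big\{\frac{\epsilon_0^2}{10\beta},\ \frac{\epsilon_0^2}{2(\epsilon_0^2+\sigma^2)\ell}\Big\}\qquad\text{and}\qquad\eta(\alpha)\le\frac\beta{20}.\tag{5}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\epsilon>0$ and $\delta\in(0,\frac12]$. Run (1) from any $\theta_0$ for*

$$
K=\Big\lceil\frac{6R_{\max}}{\alpha^2(1-\gamma)\iota^2\sqrt{\chi\epsilon}}\log\frac1\delta\Big\rceil+1
$$

*steps.*

**(a)** *If $\alpha$ is admissible at level $\epsilon$, then one of $\theta_0,\dots,\theta_K$ is an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP with probability at least $1-e\delta^2\ge1-\delta-\delta\log\frac1\delta$. For small $\epsilon$, the choice $\alpha=\epsilon^2/(2(\epsilon^2+\sigma^2)\ell)$ is admissible and gives*

$$K=\mathcal O\Big(\frac{\epsilon^{-9/2}}{(1-\gamma)\sqrt\chi}\log\frac1\delta\Big).$$

**(b)** *Let Assumption 3 also hold, and put $\varrho_0=\min\{\varrho,\epsilon/\ell\}$. Suppose that $\alpha$ is admissible at level $\zeta\varrho_0/2$ and*

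$$
\alpha\log\frac{16}\delta\le\frac{\zeta\varrho_0^2}{3B^2},\qquad \alpha\log\frac{16K}\delta\le\frac{\zeta\varrho^2}{3B^2}.\tag{6}
$$

*Then $\theta_K$ itself is an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP with probability at least $1-\delta-\delta\log\frac1\delta$. For $\epsilon\le1$, these conditions hold for all $\alpha\le c\,\epsilon^2/\log\frac1\delta$, where $c>0$ depends only on the problem constants.*

**Remark 1.** The formula for $K$ and the success probability are those of Yang et al. (2020). As there, $\mathcal O$ hides $R_{\max},\ell,\sigma,\iota$. Their conclusion can be read as concerning some iterate or the last iterate, and we prove both. Three points need comment.

- *The step-size constant.* For small $\epsilon$, their displayed upper bound on $\alpha$ is $2\epsilon^2/((\epsilon^2+\sigma^2)\ell)$, and part (a) uses a quarter of it. Any fixed fraction $\nu<1$ works for small $\epsilon$ if $6$ is replaced by $6/(1-\nu)$; see (9).
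- *The dependence on $\delta$.* In (a), the step-size is independent of $\delta$. In (b), Example 1 shows that it cannot be, and Proposition 3 of Yang et al. (2020) likewise requires $\alpha\le\delta$. Substituting $\alpha=c\,\epsilon^2/\log\frac1\delta$ gives $K=\mathcal O(\epsilon^{-9/2}\log^3\frac1\delta)$ for the last iterate.
- *The range of $\delta$.* Taking $\delta\le\frac12$ omits only success probabilities below $0.16$. For a fixed step-size some restriction is necessary, since $K=2$ when $\delta$ is close to $1$.

### 4.1 Technique Overview

Fix $\epsilon_0\in(0,\epsilon]$. Following Ge et al. (2015) and Yang et al. (2020), we distinguish three regions.

- **Case I: large gradient.** $\mathcal L_1=\{\theta:\|\nabla J(\theta)\|\ge\epsilon_0\}$.
- **Case II: near a saddle point.** $\mathcal L_2=\{\theta:\|\nabla J(\theta)\|<\epsilon_0,\ \lambda(\theta)\ge\sqrt{\chi\epsilon}\}$.
- **Case III: the target.** $\mathcal L_3=\mathbb R^p\setminus(\mathcal L_1\cup\mathcal L_2)$.

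For Case II we introduce the function $W$. Given $y\in\mathbb R^p$, let $\Pi_y$ be the orthogonal projection onto the span of the eigenvectors of $H_y$ with positive eigenvalues. Define

$$
q_y(x)=\langle\nabla J(y),x\rangle+\tfrac12\langle x,H_yx\rangle,\qquad q_y^+(x)=q_y(\Pi_yx),\qquad q_y^-(x)=q_y(x-\Pi_yx).
$$

Since $\Pi_y$ commutes with $H_y$, we have $q_y=q_y^++q_y^-$. The first part is convex, the second is concave, and their gradients are orthogonal. We discard the concave part, subtract a cubic penalty, and take the supremum over $y$:

$$
m_y(\theta)=J(y)+q_y^+(\theta-y)-5\chi\|\theta-y\|^3,\qquad W(\theta)=\sup_{y\in\mathbb R^p}m_y(\theta).\tag{7}
$$

Discarding $q_y^-$ removes the directions in which noise is harmful, but we must now control the penalty. Only models with $m_y(\theta)\ge J(\theta)$ matter in the supremum. For these, $q_y^-(\theta-y)$ must be sufficiently negative, so the concave part of the gradient pulls $\theta$ back toward $y$. This reduces the penalty by enough to absorb the Taylor errors.

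#### 4.1.1 Local Improvement on Each Case

**Proposition 1** (Improvement of $J$ on $\mathcal L_1$). *Let $\nu\in(0,1)$ and $\alpha\le2\nu\epsilon_0^2/((\epsilon_0^2+\sigma^2)\ell)$. Then, everywhere,*

$$\Delta J\ge\alpha\epsilon_0^2(\mathbf 1_{\mathcal L_1}-\nu).$$

This is the standard ascent inequality, proved in Appendix B.

**Proposition 2** (Improvement of $W$ on $\mathcal L_2$). *The function $W$ is Borel measurable and $J\le W\le D$. For every $\alpha>0$ and every $\theta\in\mathbb R^p$,*

$$\Delta W(\theta)\ge\frac{\alpha^2}2\big(\iota^2\lambda_+(\theta)-\eta(\alpha)\big).$$

The proof is in Appendix C. No condition on $\nabla J(\theta)$ is needed.

**Proposition 3** (Staying near a local maximum). *Let $J$ be $\zeta$-strongly concave on $\mathbb B(\theta_\star,\varrho)$, where $\theta_\star$ is a local maximum. If $\alpha\zeta\le1$, $0<\varrho_0\le\varrho$ and $\|\theta_0-\theta_\star\|\le\varrho_0/2$, then for every $n\ge0$,*

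$$
\mathbb P\big(\|\theta_n-\theta_\star\|>\varrho_0\big)\le2\exp\Big(-\frac{\zeta\varrho_0^2}{3\alpha B^2}\Big)+2n\exp\Big(-\frac{\zeta\varrho^2}{3\alpha B^2}\Big).\tag{8}
$$

The proof is in Appendix D. Only part (b) of the theorem uses it.

#### 4.1.2 Proof of Theorem 1

Take $\epsilon_0=\epsilon$ in (a) and $\epsilon_0=\zeta\varrho_0/2\le\epsilon$ in (b). Let $T=\inf\{k\ge0:\theta_k\in\mathcal L_3\}$.

**Step 1: the potential.** Put $w=\alpha\beta/(2\epsilon_0^2)$ and $U=1-\dfrac{W+wJ}{(1+w)D}$, so that $0\le U\le1$. On $\mathcal L_1\cup\mathcal L_2$, Propositions 1 and 2 give

$$
-\Delta U\ \ge\ \frac{\alpha^2\beta}{2D}\cdot\frac{1-\nu-\eta(\alpha)/\beta}{1+w}.\tag{9}
$$

By (5), we may take $\nu=\frac14$, and both $w$ and $\eta(\alpha)/\beta$ are at most $\frac1{20}$. The last fraction is therefore at least $\frac23$. Hence $\Delta U\le-\kappa$ outside $\mathcal L_3$, where $\kappa=\alpha^2\beta/(3D)$. Note that $\kappa K\ge2\log\frac1\delta>1$.

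**Step 2: reaching $\mathcal L_3$.** Let $p_k=\mathbb P(T>k)$ and $u_k=\mathbb E[U(\theta_k)\mathbf 1_{\{T>k\}}]$. Then $0\le u_k\le p_k$, and

$$u_{k+1}\le\mathbb E[U(\theta_{k+1})\mathbf 1_{\{T>k\}}]\le u_k-\kappa p_k\le e^{-\kappa}u_k.$$

Let $n=\lfloor1/\kappa\rfloor\le K$. Since $p_k$ is nonincreasing and $\kappa p_k\le u_k-u_{k+1}$,

$$
p_K\le\kappa\sum_{k=K-n}^Kp_k\le u_{K-n}\le e^{1-\kappa K}\le e\delta^2.
$$

Every point of $\mathcal L_3$ is an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP, and $e\delta\le e/2<1+\log2$. This proves the probability bound in (a).

**Step 3: the last iterate.** On $\{T\le K\}$, the point $\theta_T$ satisfies the third alternative of Assumption 3. Strong concavity gives

$$\|\theta_T-\theta_\star\|\le\|\nabla J(\theta_T)\|/\zeta\le\varrho_0/2.$$

Condition on the history up to time $T$ and apply (8) with $n=K-T$. By (6), the conditional probability that $\theta_K\notin\mathbb B(\theta_\star,\varrho_0)$ is at most $\delta/4$. On this ball, $\|\nabla J\|\le\ell\varrho_0\le\epsilon$ and $\lambda\le0$. The total failure probability is thus at most

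$$e\delta^2+\frac\delta4\le\Big(\frac e2+\frac14\Big)\delta\le(1+\log2)\delta\le\delta+\delta\log\frac1\delta.$$

It remains to check the stated step-sizes. If $\alpha=\mathcal O(\epsilon^2)$, then $\alpha\beta/\epsilon^2=\mathcal O(\epsilon^{1/2})$ and $\eta(\alpha)/\beta=\mathcal O(\epsilon^{1/6})$. So the choice in (a) is admissible for small $\epsilon$.

In (b), $\varrho_0$ and $\epsilon_0$ are of order $\epsilon$, so a small $c$ gives (5) and the first condition in (6). The second also holds, because $K=\mathcal O(\alpha^{-3})$ and $\alpha\log\frac1\alpha\to0$ as $\alpha\to0$. $\qquad\blacksquare$

## 5 Related Work and Future Work

### 5.1 First-Order Measurement

Proposition 1 is the usual argument for stochastic gradient methods (Ghadimi and Lan, 2013). For weakly convex problems, Davis and Drusvyatskiy (2019) use the Moreau envelope as a potential and bound its drift by holding the proximal point fixed for one step. We use the same device in Appendix C. The exponential moment argument in Appendix D is of the kind developed by Hajek (1982).

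### 5.2 Second-Order Measurement

The theorem proved here is due to Yang et al. (2020), who improved the $\widetilde{\mathcal O}(\epsilon^{-9})$ bound of Zhang et al. (2020). Both papers obtain CNC from rewards bounded away from zero and nondegenerate Fisher information, as Lemma 1 does.

The earlier finite-time proofs that we know all analyze a block of many steps near a saddle point. The closest in aim is the mean-square analysis of Vlaski and Sayed (2022), which Mu and Klabjan (2024) adapt to biased policy gradient with a bound of $\widetilde{\mathcal O}(\epsilon^{-6.5})$. It avoids concentration inequalities, but needs a linearized process, several moment bounds along the block, and continuity of the noise covariance.

| Work | Noise condition | Treatment of saddle points |
|---|---|---|
| Ge et al. (2015) | Injected noise | Coupling with a quadratic model |
| Daneshmand et al. (2018); Zhang et al. (2020) | CNC | Enlarged step, then an escape period |
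| Jin et al. (2021) | Injected noise | Localization and two coupled runs |
| Fang et al. (2019) | Dispersive noise | Coupled runs and exit from a ball |
| Vlaski and Sayed (2022); Mu and Klabjan (2024) | Hölder covariance, nondegenerate on the unstable subspace | Moment comparison with a linearized process |
| Yang et al. (2020) | CNC | Coupling with a quadratic model, and concentration |
| This paper | CNC | One-step drift of (7) |

Under their different noise conditions, Jin et al. (2021) and Fang et al. (2019) obtain the faster rates $\widetilde{\mathcal O}(\epsilon^{-4})$ and $\widetilde{\mathcal O}(\epsilon^{-3.5})$, the latter for an averaged iterate. We claim no improvement in the rate.

The ingredients of (7) have precedents. Cubically penalized Taylor models come from Nesterov and Polyak (2006). Fang et al. (2019) split the Taylor quadratic by the signs of the eigenvalues within their multi-step analysis. Local Lyapunov functions near unstable equilibria appear in the asymptotic results of Pemantle (1990) and Benaïm (1999). Mudrik et al. (2026) use a curvature-penalized objective as a Lyapunov function, for a modified deterministic flow. To our knowledge, the envelope (7) and Proposition 2 are new.

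### 5.3 Future Work

Proposition 2 gives a positive drift on $\mathcal L_2$ already for step-sizes of order $\epsilon^{3/2}$. Only the gradient requirement forces $\alpha=\mathcal O(\epsilon^2)$. It would be interesting to use this slack to obtain faster rates from a one-step argument, and to treat biased estimators.

## 6 Conclusion

The envelope of the penalized convex parts of the Taylor expansions of $J$ increases in expectation wherever $J$ has appreciable positive curvature. With this function, the $\epsilon^{-9/2}$ second-order guarantee for policy gradient follows from the same bounded-potential argument as the first-order guarantee.

## Appendix A: Some Lemmas

We use two standard facts. First, Assumption 2 and Taylor's formula give

$$
|J(y+x)-J(y)-q_y(x)|\le\frac\chi6\|x\|^3,\qquad\|\nabla J(y+x)-\nabla q_y(x)\|\le\frac\chi2\|x\|^2.\tag{10}
$$

Second, Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E[e^X]\le e^{\mathbb E[X]+c^2/2}$ whenever $|X|\le c$.

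**Lemma 1.** *Under Assumption 1 and (2), properties (3) and (4) hold with*

$$B=\sigma=D(h+1)\sqrt p\,G,\qquad\ell=Dp(h+1)\big((h+1)G^2+L\big),\qquad\iota^2=R_{\min}^2\omega.$$

*Proof.* Let $S_t=\nabla\log\pi_\theta(a_t|s_t)$ and $S=\sum_{t=0}^hS_t$. Then $S$ is the gradient of the log-likelihood of $\tau$, with $\|S\|\le(h+1)\sqrt p\,G$ and $\|\nabla S\|\le(h+1)pL$. These bounds justify differentiating under the expectation, which gives

$$\nabla J(\theta)=\mathbb E[R(\tau)S],\qquad H_\theta=\mathbb E[R(\tau)(SS^\top+\nabla S)].$$

Since $R_{\min}\le R(\tau)\le D$, (3) follows.

Each $S_t$ has mean zero given the trajectory up to $s_t$, so the $S_t$ are uncorrelated. For every unit vector $u$,

$$\mathbb E[\langle g,u\rangle^2]\ge R_{\min}^2\,\mathbb E[\langle S,u\rangle^2]=R_{\min}^2\sum_{t=0}^h\mathbb E[\langle S_t,u\rangle^2]\ge R_{\min}^2\langle u,F(\theta)u\rangle\ge R_{\min}^2\omega.\qquad\blacksquare$$

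## Appendix B: Proof of Proposition 1

By (3) and $\alpha\ell\le2$,

$$
\Delta J\ge\alpha\Big(1-\frac{\alpha\ell}2\Big)\|\nabla J\|^2-\frac{\alpha^2\ell\sigma^2}2\ge\alpha\epsilon_0^2\mathbf 1_{\mathcal L_1}-\frac{\alpha^2\ell}2(\epsilon_0^2+\sigma^2)\ge\alpha\epsilon_0^2(\mathbf 1_{\mathcal L_1}-\nu).\qquad\blacksquare
$$

## Appendix C: Proof of Proposition 2

As a supremum of continuous functions, $W$ is lower semicontinuous and hence Borel. Since $m_\theta(\theta)=J(\theta)$, we have $W\ge J$. By (10), $m_y(\theta)\le J(y+\Pi_y(\theta-y))\le D$, so $W\le D$.

Fix $\theta$, and fix any $y$ with $m_y(\theta)\ge J(\theta)$. Write

$$x=\theta-y,\qquad r=\|x\|,\qquad a=\nabla q_y^+(x),\qquad b=\nabla q_y^-(x),\qquad A=\Pi_yH_y\Pi_y\succeq0.$$

The function $q_y^+$ is quadratic with Hessian $A$, and the Hessian of $\|\cdot\|^3$ at $x$ has norm $6\|x\|$. Taylor's formula therefore gives, for every $v$,

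$$
m_y(\theta+v)-m_y(\theta)\ge\langle a-15\chi rx,v\rangle+\tfrac12\langle v,Av\rangle-15\chi r\|v\|^2-5\chi\|v\|^3.\tag{11}
$$

We take $v=\alpha g$ and bound the expectations of the first two terms.

**The linear term.** By (10), $\nabla J(\theta)=a+b+z$ with $\|z\|\le\frac12\chi r^2$. Also by (10), the condition $m_y(\theta)\ge J(\theta)$ forces $q_y^-(x)\le-(5-\frac16)\chi r^3$. Since $q_y^-$ is concave and vanishes at $0$, we have $\langle b,x\rangle\le q_y^-(x)$. Hence

$$\langle x,\nabla J(\theta)\rangle\le r\|a\|-\tfrac{13}3\chi r^3.$$

Since $a\perp b$, we also have $\langle a,\nabla J(\theta)\rangle\ge\|a\|^2-\chi r^2\|a\|$. Combining these bounds and completing the square,

$$
\langle a-15\chi rx,\nabla J(\theta)\rangle\ge\|a\|^2-16\chi r^2\|a\|+65\chi^2r^4\ge\chi^2r^4.\tag{12}
$$

**The quadratic term.** We claim that

$$
\mathbb E\langle g,Ag\rangle\ge\iota^2\lambda_+(\theta)-2\chi rB^2.\tag{13}
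$$

If $\lambda=\lambda(\theta)\le0$, this follows from $A\succeq0$. Otherwise, take $u$ from (4). Passing from $H_y$ to $A$ replaces the negative eigenvalues by $0$, which moves them closer to $\lambda$. Thus

$$\|(A-\lambda I)u\|\le\|(H_y-\lambda I)u\|=\|(H_y-H_\theta)u\|\le\chi r.$$

Put $\xi=\langle g,u\rangle$, so that $|\xi|\le B$ and $\|2g-\xi u\|^2=4\|g\|^2-3\xi^2\le4B^2$. Expanding $\langle g-\xi u,A(g-\xi u)\rangle\ge0$ gives

$$\langle g,Ag\rangle\ge\xi\langle Au,2g-\xi u\rangle\ge\lambda\xi^2-2\chi rB^2.$$

Now (4) yields (13).

**Conclusion.** Since $W\ge m_y$ everywhere, (11)–(13) give

$$
\mathbb E[W(\theta+\alpha g)]\ge m_y(\theta)+\frac{\alpha^2\iota^2}2\lambda_+(\theta)+\big(\alpha\chi^2r^4-16\alpha^2\chi B^2r\big)-5\alpha^3\chi B^3.
$$

The expression in parentheses is smallest at $r^3=4\alpha B^2/\chi$, where it equals $-12\alpha^2B^2(4\alpha\chi^2B^2)^{1/3}$. As $12\cdot4^{1/3}<20$,

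$$\mathbb E[W(\theta+\alpha g)]\ge m_y(\theta)+\frac{\alpha^2}2\big(\iota^2\lambda_+(\theta)-\eta(\alpha)\big).$$

The set of $y$ with $m_y(\theta)\ge J(\theta)$ contains $\theta$, so the supremum of $m_y(\theta)$ over this set is $W(\theta)$. Taking that supremum finishes the proof. $\qquad\blacksquare$

## Appendix D: Proof of Proposition 3

Let $x_k=\theta_k-\theta_\star$, $s=\zeta/(2\alpha B^2)$, $Y_k=s\|x_k\|^2$ and $N=\inf\{k:\|x_k\|>\varrho\}$. Then

$$Y_{k+1}\le Y_k+X_k+\frac{\alpha\zeta}2,\qquad X_k=2s\alpha\langle x_k,g(\tau_k|\theta_k)\rangle.$$

We have $X_k^2\le2\alpha\zeta Y_k$. When $\|x_k\|\le\varrho$, strong concavity gives $\mathbb E[X_k\mid\theta_k]\le-2\alpha\zeta Y_k$. In that case, Hoeffding's lemma and convexity of the exponential yield

$$\mathbb E[e^{Y_{k+1}}\mid\theta_k]\le e^{(1-\alpha\zeta)Y_k+\alpha\zeta/2}\le(1-\alpha\zeta)e^{Y_k}+\alpha\zeta\sqrt e.$$

So $M_k=\mathbb E[e^{Y_k}\mathbf 1_{\{N\ge k\}}]$ satisfies $M_{k+1}\le(1-\alpha\zeta)M_k+\alpha\zeta\sqrt e$. Since $M_0\le e^{s\varrho_0^2/4}$, induction gives $M_k\le2e^{s\varrho_0^2/4}$ for all $k$. By Markov's inequality and $\varrho_0\le\varrho$,

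$$\mathbb P(N=k)\le2e^{-3s\varrho^2/4},\qquad\mathbb P(N>n,\ \|x_n\|>\varrho_0)\le2e^{-3s\varrho_0^2/4}.$$

Sum the first bound over $1\le k\le n$ and add the second. Since $3s/4\ge\zeta/(3\alpha B^2)$, this proves (8). $\qquad\blacksquare$
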